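# Optimal Global Approximation of ℓ₁-Regularized Solution Paths by Splines With Random Knots

Claude

*Autonomous unpublished manuscript*

A nonlinear ℓ₁-regularized solution path can be approximated by a piecewise linear one by replacing the loss with a quadratic spline. With $M$ knots, the main theorem of Yuan and Zou (2009) bounds the squared error by $O(M^{-3})$, and standard perturbation theory gives $O(M^{-4})$. We show that no spline shared by the observations can do better. If instead each of the $n$ observations receives its own unbiased random spline, the error falls to $O(M^{-4}\,\mathrm{df}/n)$, where df is the dimension of the active model. The bound on the objective requires no condition on the design, and it holds along the whole path up to logarithmic terms. For logistic regression, the rate is minimax optimal among all convex quadratic splines, even those chosen after seeing the data. Two random knots already give an expected excess objective of at most $\mathbb E\,\mathrm{df}/(4n)$.

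KEY WORDS: Degrees of freedom; ℓ₁-regularization; LARS; Random knots; Solution path.

## 1. INTRODUCTION

Suppose that a response is to be predicted by a linear function of $p$ explanatory variables, from data $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ and with a convex loss $L$. Write $\theta=(\beta_0,\beta')'$, $\mathbf z_i=(1,\mathbf x_i')'$, and $\ell_i(u)=L(y_i,u)$. The ℓ₁-regularized solution path consists of the minimizers $\theta(\lambda)$, $\lambda>0$, of
$$F_\lambda(\theta)=\frac1n\sum_{i=1}^n\ell_i(\mathbf z_i'\theta)+\lambda\|\beta\|_1. \tag{1}$$

The path is piecewise linear for squared error loss (Efron et al. 2004) and for piecewise quadratic losses (Rosset and Zhu 2007). For logistic or Poisson regression it is curved. One can then follow it by repeated local correction (Rosset 2005; Park and Hastie 2007), or solve (1) on a grid that certifies a given accuracy (Ndiaye et al. 2019).

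Yuan and Zou (2009) took a different route. They replaced $L$ by a quadratic spline $\tilde L$ and computed the resulting path $\tilde\theta(\lambda)$ exactly, by a generalized Lars algorithm. Their Theorem 1 concerns a fixed $\lambda$. Under uniqueness and local curvature conditions, it bounds $\|\tilde\beta(\lambda)-\beta(\lambda)\|^2$ by an unspecified multiple of $\sup|\tilde L-L|$, once the latter is small enough. For a smooth loss and $M$ knots this is $O(M^{-3})$.

Huggins, Adams, and Broderick (2017) proved a bound of the same type for polynomial approximations. Marlin, Khan, and Murphy (2011) constructed piecewise quadratic bounds for the logistic loss with small uniform error. Comparing derivatives instead of values, as is standard in perturbation analysis (Bonnans and Shapiro 2000, chap. 4), improves the rate to $O(M^{-4})$. This is the best guarantee that we know for quadratic splines. None of these bounds decreases with $n$, so they require $M\to\infty$ if the approximation error is to stay below the statistical error.

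In this article we draw the knots independently for each observation, in such a way that the spline is unbiased for the loss. The order of the squared error then compares as follows.

| Spline | Error | Reference |
|---|---|---|
| Common | $M^{-3}$ | Yuan and Zou (2009) |
| Common | $M^{-4}$, not improvable | Perturbation theory; Theorem 3(b) |
| Independent random | $M^{-4}\,\mathrm{df}/n$, minimax optimal | Theorems 1, 2, and 3(a) |

Several of our ingredients have precedents. Randomizing to remove the bias of a discretization is the idea of dithering (Gray and Stockham 1993). Stein's (1981) identity links the derivative of the Lasso fit to its active set (Zou, Hastie, and Tibshirani 2007; Tibshirani and Taylor 2012; Bellec and Zhang 2021). Our main tool is an exponential analogue of that link, proved by a change of variables in the spirit of Ramer (1974). It avoids the compatibility conditions and the factor $\log p$ that arise in empirical process analyses such as that of van de Geer (2008).

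Section 2 gives the construction, the error bounds, and the lower bounds. Section 3 treats the generalized elastic net, and Section 4 discusses what remains open. Proofs are in the Appendix.

## 2. GLOBAL APPROXIMATION WITH RANDOM KNOTS

The data are fixed throughout, and all probabilities refer to the knots. The letters $C$ and $c$ denote positive absolute constants.

Let $\tilde F_\lambda$ be (1) with each $\ell_i$ replaced by a convex, continuously differentiable quadratic spline $\tilde\ell_i$. We specify $\tilde\ell_i$ by its piecewise linear derivative $g_i$. The generalized Lars algorithm already tracks a separate quadratic piece for each observation, so letting the knots depend on $i$ requires no change to it.

Let $\tilde\theta(\lambda)$ minimize $\tilde F_\lambda$, and put $\tilde\eta_i=\mathbf z_i'\tilde\theta(\lambda)$. In case of ties, take a minimizer for which the Euclidean norm $\|\tilde\eta\|$ is smallest. This determines $\tilde\eta$, and hence the excess objective
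$$\mathcal E(\lambda)=F_\lambda(\tilde\theta(\lambda))-\min_\theta F_\lambda(\theta).$$
The Lars active set and the dimension of the active model are
$$\mathcal A(\lambda)=\Big\{j:\Big|\frac1n\sum_i x_{ij}g_i(\tilde\eta_i)\Big|=\lambda\Big\},\qquad \mathrm{df}(\lambda)=\operatorname{rank}(\mathbf 1,\mathbb X_{\mathcal A(\lambda)}), \tag{2}$$
where $\mathbb X$ is the design matrix. Both can be read off the approximate path. We have $\mathrm{df}(\lambda)\le d:=\operatorname{rank}(\mathbf 1,\mathbb X)\le n$.

### 2.1 Randomized Loss Function

Write $w_i=\ell_i''$. We use a variant of the self-concordance condition of Bach (2010).

**Condition A.** Each $\ell_i$ is nonnegative and four times continuously differentiable, with $w_i>0$, $|w_i'|\le w_i$, and $|w_i''|\le w_i$. The function $n^{-1}\sum_i\ell_i(u)$ attains its minimum, denoted by $L_0$.

The derivative bounds hold for the logistic, Poisson, and exponential losses. Bounds of the form $|w_i'|\le Kw_i$ and $|w_i''|\le K^2w_i$ reduce to them by rescaling $u$.

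Fix $\epsilon>0$. For each $i$, choose a locally finite partition of the real line into cells $[a,a+h]$ such that
$$h\le\frac14,\qquad h^2\max_{[a,a+h]}\sqrt{w_i}\le\epsilon. \tag{3}$$
Draw $s_1,\dots,s_n$ independently and uniformly from $(0,1)$. In the cell $[a,a+h]$, place a knot at $T=a+s_ih$ and set
$$g_i(u)=\frac{a+h-u}{h}\,\ell_i'(a)+\frac{u-a}{h}\,\ell_i'(a+h)-h\,w_i'(T)\,\Gamma(u,T), \tag{4}$$
where
$$\Gamma(u,t)=\frac{\{\min(u,t)-a\}\{a+h-\max(u,t)\}}{h}.$$
Thus $g_i$ is the chord of $\ell_i'$ corrected by a random tent. It is continuous and increasing, and $\mathbb E\,g_i(u)=\ell_i'(u)$ for every $u$; see Appendix A.3.

There are two knots per cell. On a bounded range of fitted values, which is the setting of the rate of Yuan and Zou, $M$ knots therefore give $\epsilon^2=O(M^{-4})$. Section 2.3 treats the whole real line with $M$ knots in total.

### 2.2 Approximation Error

**Theorem 1.** Assume Condition A, and use the splines (4). The following statements hold for every design.

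(a) For every draw of the knots and every $\lambda>0$, $\mathcal E(\lambda)\le\epsilon^2$.

(b) For every $\lambda>0$,
$$\mathbb E\Big[2^{-\mathrm{df}(\lambda)}\exp\Big\{\frac{n\,\mathcal E(\lambda)}{26\,\epsilon^2}\Big\}\Big]\le1. \tag{5}$$
Consequently, $\mathbb E\,\mathcal E(\lambda)\le19\,\epsilon^2\,\mathbb E\,\mathrm{df}(\lambda)/n$. For $0<\delta<1$, with probability at least $1-\delta$,
$$\mathcal E(\lambda)\le\frac{26\,\epsilon^2}{n}\Big\{\mathrm{df}(\lambda)+\log\frac1\delta\Big\}.$$

(c) With probability at least $1-\delta$, simultaneously for all $\lambda>0$,
$$\mathcal E(\lambda)\le\frac{C\epsilon^2}{n}\Big\{\max_{\lambda\le\lambda^*\le2\lambda}\mathrm{df}(\lambda^*)+\log\frac{n(1+L_0/\epsilon^2)(1+|\log\lambda|)}{\delta}\Big\}.$$

Part (a) is the usual perturbation rate, and it shows that an unlucky draw does no harm. The gain is in (b) and (c). These allow $p>n$, collinear predictors, and nonunique solutions. Part (c) also covers a $\lambda$ selected after the path has been computed.

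Local curvature converts these bounds into bounds on the coefficients.

**Corollary 1.** In the setting of Theorem 1, restrict the $\mathbf z_i$ to the intercept and the coordinates at which $\beta(\lambda)$ or $\tilde\beta(\lambda)$ is nonzero. Let $K=\max_i\|\mathbf z_i\|$, and suppose that $n^{-1}\sum_iw_i(\mathbf z_i'\theta(\lambda))\mathbf z_i\mathbf z_i'$ has smallest eigenvalue at least $\gamma>0$. Then
$$\|\tilde\theta(\lambda)-\theta(\lambda)\|^2\le\Big(4+\frac{K^2\epsilon^2}{\gamma}\Big)\frac{\mathcal E(\lambda)}{\gamma}.$$

In the quantity studied by Yuan and Zou, the rate $M^{-3}$ is thus replaced by $M^{-4}\,\mathrm{df}/n$, with explicit constants.

### 2.3 Example: Logistic Regression With a Fixed Number of Knots

Let $\ell_i(u)=\log(1+e^u)-y_iu$, where $y_i\in\{0,1\}$ and both classes occur. Then $\ell_i'=\mu-y_i$ with $\mu(u)=1/(1+e^{-u})$. Fitted values can be unbounded along the path, so a spline with finitely many knots must also handle the tails. We take $g_i=\tilde\mu_i-y_i$, with $\tilde\mu_i$ defined as follows.

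Given $M\ge2$, let $R=\lfloor M/40\rfloor$ and $m=\mu(-R)$. For $j=0,\dots,R-1$, divide each of $[j,j+1]$ and $[-j-1,-j]$ into $\max(4,\lceil Re^{-j/4}\rceil)$ equal cells, and use (4) on them. Next draw $\tau_1,\dots,\tau_n$, independently of each other and of the $s_i$, from the density
$$f(\tau)=\tau\,\mu''(-R-\tau)/m,\qquad\tau>0. \tag{6}$$
For $x\ge0$, set
$$\tilde\mu_i(-R-x)=m(1-x/\tau_i)_+,\qquad\tilde\mu_i(R+x)=1-\tilde\mu_i(-R-x). \tag{7}$$
There are at most $2R\{4+(1-e^{-1/4})^{-1}\}\le18R$ cells. When $R\ge1$, there are therefore at most $36R+3\le M$ knots. When $R=0$, the only knots are $\pm\tau_i$, and $\tilde\mu_i(u)=1/2+u/(2\tau_i)$ between them.

**Theorem 2.** For every $M\ge2$ and every data set containing both classes, these splines satisfy the following.

(a) For every $\lambda>0$,
$$\mathbb E\big[2^{-\mathrm{df}(\lambda)}\exp\{c\,nM^4\mathcal E(\lambda)\}\big]\le1,\qquad\text{and hence}\qquad\mathbb E\,\mathcal E(\lambda)\le C\,\frac{\mathbb E\,\mathrm{df}(\lambda)}{nM^4}.$$

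(b) With probability at least $1-\delta$,
$$\sup_{\lambda>0}\mathcal E(\lambda)\le C\,\frac{d\log(nM/\delta)}{nM^4}.$$

(c) For $M=2$ and every $\lambda>0$,
$$\mathbb E\,\mathcal E(\lambda)\le\frac{\mathbb E\,\mathrm{df}(\lambda)}{4n}.$$

The case $M=2$ is Khintchine's classical representation of a unimodal distribution as a mixture of uniform ones. It is closely related to the spline that Yuan and Zou recommend, which has the same shape with knots fixed at $\pm2.77$. Here the knots are $\pm\tau_i$, and $\mathbb E\,\tau_i=4\log2\approx2.77$.

This small change makes the excess objective tend to zero along the entire path whenever $d\log n/n\to0$, even for separable data. On the deviance scale, the bound in (c) is one quarter of the expected Akaike penalty $2\,\mathrm{df}$.

### 2.4 Optimality

Let $n$ be even and $2kp\le n$. Let $\mathbf e_j$ be the $j$th coordinate vector of $\mathbb R^p$. The data set $\mathcal D(p,k)$ contains $k$ copies of $(\mathbf e_j,1)$ and $k$ copies of $(-\mathbf e_j,0)$ for each $j$. Its other observations have $\mathbf x=0$ and are divided equally between the classes.

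**Theorem 3.** Consider the logistic loss and any convex, continuously differentiable quadratic splines with at most $M\ge1$ knots each. They may depend on the whole data set, but not on $\lambda$.

(a) On $\mathcal D(p,1)$, the average of $\mathcal E(\lambda)$ over $\lambda\in[1/(4n),1/(2n)]$ is at least $c\,p/(nM^4)$.

(b) Suppose that observations with the same response share a spline. On $\mathcal D(1,n/2)$, the averages of $\mathcal E(\lambda)$ and $\|\tilde\theta(\lambda)-\theta(\lambda)\|^2$ over $\lambda\in[1/8,1/4]$ are at least $cM^{-4}$.

If $\tilde F_\lambda$ has no minimizer, the errors are understood to be infinite. Part (b) covers every spline of the form used by Yuan and Zou, so the factor $\mathrm{df}/n$ cannot be obtained by analyzing their method more carefully.

Part (a) extends to randomized splines by Fubini's theorem. Taking $p=\min(d-1,n/2)$ and using Theorem 2(a), we obtain the minimax rate. For all even $n$, $2\le d\le n$, and $M\ge2$,
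$$c\,\frac{d}{nM^4}\le\inf\ \sup\ \mathbb E\,\mathcal E(\lambda)\le C\,\frac{d}{nM^4}. \tag{8}$$
The infimum is over all rules, possibly random and data dependent, that assign such an $M$-knot spline to each observation. The supremum is over $\lambda>0$ and all data sets containing both classes with $\operatorname{rank}(\mathbf 1,\mathbb X)\le d$.

## 3. RELATED REGULARIZED PATHS

The generalized elastic net adds $\lambda_2\beta'\Omega\beta$ to (1), where $\lambda_2>0$ and $\Omega$ is positive semidefinite. It includes the support vector pursuit of Yuan and Zou, in which $\mathbb X$ and $\Omega$ both equal a kernel matrix.

**Corollary 2.** Theorems 1 and 2 and Corollary 1 hold for the generalized elastic net, provided that $2\lambda_2(\Omega\tilde\beta)_j$ is added inside the absolute value in (2).

For support vector pursuit, $d$ is typically $n$. The bounds in terms of df remain informative, because they count only the active kernel columns.

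## 4. DISCUSSION

A common spline makes the same error on similar observations, and these errors accumulate. Independent unbiased splines make errors that largely cancel. What survives is governed by the number of directions in which the fit can respond to them.

The improvement has two costs. It applies to the splines constructed here, not to an arbitrary approximating sequence, and Condition A asks for more smoothness than Yuan and Zou do.

Two questions remain open. The rate (8) is exact at a given $\lambda$, but we have not shown that the logarithms in Theorems 1(c) and 2(b) are necessary. We also do not bound the number of Lars steps, which can be exponential in $p$ even for squared error loss (Mairal and Yu 2012).

## APPENDIX: PROOFS

### A.1 Preliminaries

Write $\eta_i=\mathbf z_i'\theta(\lambda)$ and $r_i=g_i-\ell_i'$. Let
$$D_i(u,v)=\ell_i(u)-\ell_i(v)-\ell_i'(v)(u-v),$$
which is the integral of $|u-t|\,w_i(t)$ over the interval between $v$ and $u$.

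Condition A gives $e^{-|t|}\le w_i(u+t)/w_i(u)\le e^{|t|}$. Hence, with $t=|u-v|$,
$$D_i(u,v)\ge w_i(v)(e^{-t}-1+t)\ge w_i(v)\frac{t^2}{2+t}\ge\frac{w_i(v)}3\min(t^2,t). \tag{A.1}$$
Optimality of $\theta(\lambda)$ gives the first inequality below, and $\tilde F_\lambda(\tilde\theta)\le\tilde F_\lambda(\theta)$ gives the second:
$$\sum_iD_i(\tilde\eta_i,\eta_i)\le n\,\mathcal E(\lambda)\le-\sum_i\int_{\eta_i}^{\tilde\eta_i}r_i. \tag{A.2}$$

For $\lambda>0$, an objective of the form (1) is coercive if the losses are bounded below and the sum of their derivatives takes both signs. This holds for $F_\lambda$. It holds for (4) because $\ell_i'(u-1)\le g_i(u)\le\ell_i'(u+1)$. It holds for (7) because $\tilde\mu_i$ equals 0 far to the left and 1 far to the right. Thus the minimizers in Theorems 1 and 2 exist.

We use three standard facts about locally Lipschitz maps (Evans and Gariepy 1992, chap. 3).

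- They are differentiable almost everywhere.
- Two such maps that agree on a measurable set have equal derivatives almost everywhere on that set.
- If such a map $\Psi$ from an open subset of $\mathbb R^n$ to $\mathbb R^n$ is injective, then $\int|\det D\Psi|$ is the volume of its image.

### A.2 An Exponential Inequality

Let $S$ be an open interval. Call $g:\mathbb R\times S\to\mathbb R$ *piecewise smooth* if it is locally Lipschitz and its domain splits into countably many Borel sets, on each of which $g$ agrees with a $C^1$ function on $\mathbb R\times S$. Partial derivatives of $g$ on such a set mean those of that function.

**Lemma 1.** Let $s_1,\dots,s_n$ be independent with a positive density $f$ on $S$. Let $\tilde\ell_i'=g_i(\cdot,s_i)$, where $g_i$ is piecewise smooth and nondecreasing in its first argument. Suppose that $\tilde F_\lambda$ is coercive for every $s\in S^n$. Let $G_i$ be $C^1$ on $\mathbb R\times S$, with $\partial_sG_i>0$ and $G_i(u,S)=(0,1)$ for every $u$. If
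$$|\partial_sg_i|\,|\partial_uG_i|\le\tfrac12\,\partial_ug_i\,\partial_sG_i \tag{A.3}$$
everywhere, then
$$\mathbb E\Big[2^{-\mathrm{df}(\lambda)}\prod_i\frac{\partial_sG_i(\tilde\eta_i,s_i)}{f(s_i)}\Big]\le1.$$

*Proof. Step 1: regularization.* For $\rho>0$, add $\rho\sum_i(\mathbf z_i'\theta)^2/(2n)$ to $\tilde F_\lambda$. The fitted vector $v(s)$ of the new problem is unique. Put $q_i(s)=g_i(v_i(s),s_i)+\rho v_i(s)$. Monotonicity of the subdifferential of the penalty gives
$$\langle q(s)-q(s^*),\,v(s)-v(s^*)\rangle\le0. \tag{A.4}$$
Since $g_i(\cdot,s_i^*)$ is nondecreasing, it follows that
$$\rho\,\|v(s)-v(s^*)\|\le\big\|\big(g_i(v_i(s),s_i)-g_i(v_i(s),s_i^*)\big)_i\big\|.$$
This shows first that $v$ is continuous, and then that $v$ and $q$ are locally Lipschitz.

Let $V_A$ be the column space of $(\mathbf 1,\mathbb X_A)$, and let $k_\rho(s)=\min\{\dim V_A:v(s)\in V_A\}$. We claim that, for every $s$, as $\rho\to0$,
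$$v(s)\to\tilde\eta,\qquad k_\rho(s)\le\mathrm{df}(\lambda)\ \text{ eventually}. \tag{A.5}$$
Comparison with $\tilde\theta$ gives $\|v\|\le\|\tilde\eta\|$ and shows that the regularized minimizers form a minimizing family for $\tilde F_\lambda$. They are bounded by coercivity, and the tie-breaking rule forces every limit point to have fit $\tilde\eta$. For $j\notin\mathcal A(\lambda)$, we then have $|n^{-1}\sum_ix_{ij}q_i|<\lambda$ for small $\rho$, so the $j$th coefficient vanishes. This proves (A.5).

*Step 2: the derivative of the fit.* Let $J=Dv$. The projection of $v$ onto $V_A^\perp$ vanishes on $\{s:v(s)\in V_A\}$. Its derivative therefore vanishes almost everywhere on that set, and so $\operatorname{rank}J\le k_\rho$ almost everywhere.

By piecewise smoothness, $Dq=WJ+Q$ almost everywhere, where
$$W=\operatorname{diag}(\partial_ug_i+\rho),\qquad Q=\operatorname{diag}(\partial_sg_i).$$
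Now (A.4) gives $\langle(WJ+Q)x,Jx\rangle\le0$ for every $x$. Hence $\|W^{1/2}Jx\|\le\|W^{-1/2}Qx\|$. Consequently, for any diagonal matrix $\Lambda$ with $|Q_{ii}\Lambda_{ii}|\le\kappa W_{ii}$ for all $i$,
$$\|W^{1/2}J\Lambda W^{-1/2}\|_{\rm op}\le\kappa,\qquad\operatorname{rank}(J\Lambda)\le k_\rho. \tag{A.6}$$

*Step 3: change of variables.* Define $\Psi:S^n\to(0,1)^n$ by $\Psi_i(s)=G_i(v_i(s),s_i)$. We show that $\Psi$ is injective.

Each level set of $G_i$ is the graph of a $C^1$ function $\sigma$ on $\mathbb R$, with $\sigma'=-\partial_uG_i/\partial_sG_i$. By (A.3), the locally Lipschitz function $u\mapsto g_i(u,\sigma(u))$ has a nonnegative derivative almost everywhere, so it is nondecreasing. Thus $\Psi(s)=\Psi(s^*)$ implies
$$\{q_i(s)-q_i(s^*)\}\{v_i(s)-v_i(s^*)\}\ge\rho\{v_i(s)-v_i(s^*)\}^2\quad\text{for all }i.$$
Then (A.4) gives $v(s)=v(s^*)$, and $\partial_sG_i>0$ gives $s=s^*$.

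With $\Lambda=\operatorname{diag}(\partial_uG_i/\partial_sG_i)$, we have $D\Psi=\operatorname{diag}(\partial_sG_i)(I_n+\Lambda J)$. By (A.3) and (A.6), $J\Lambda$ has at most $k_\rho$ nonzero eigenvalues, each of modulus at most $1/2$. Therefore
$$|\det(I_n+\Lambda J)|=|\det(I_n+J\Lambda)|\ge2^{-k_\rho}.$$
Since the image of $\Psi$ has volume at most 1,
$$\int_{S^n}2^{-k_\rho(s)}\prod_i\partial_sG_i(v_i(s),s_i)\,ds\le1.$$
Letting $\rho\to0$ along a sequence, (A.5) and Fatou's lemma complete the proof. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

We drop the index $i$ when possible.

*Properties of the spline.* The function $\Gamma$ is the Green's function of $-d^2/du^2$ on the cell. Thus $\ell'$ equals its chord minus $\int_a^{a+h}\Gamma(u,t)w'(t)\,dt$, which proves that $\mathbb E\,r(u)=0$. The function (4) is piecewise smooth in $(u,s)$.

Let $\bar w$ be the maximum of $w$ on the cell, so that $w\ge e^{-1/4}\bar w$ there. We have $0\le\Gamma\le h/4$ and $\int\Gamma\,dt\le h^2/8$, and $\Gamma$ is 1-Lipschitz in each argument. Hence
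$$|r|\le\tfrac38h^2\bar w,\qquad|\partial_sg|\le(1+h/4)h^2\bar w,\qquad\partial_ug\ge(e^{-1/4}-h)\bar w.$$
By (3), these imply
$$|r|\le\alpha:=\min\Big(\frac{\epsilon\sqrt w}2,\frac w{32}\Big),\qquad|\partial_sg|\le2\epsilon\sqrt w,\qquad\partial_ug\ge\frac w2. \tag{A.7}$$

*Part (a).* Optimality of $\tilde\theta$ gives $n\lambda(\|\tilde\beta\|_1-\|\beta\|_1)\le\sum_ig_i(\tilde\eta_i)(\eta_i-\tilde\eta_i)$. Therefore
$$n\,\mathcal E(\lambda)\le\sum_i\{r_i(\tilde\eta_i)(\eta_i-\tilde\eta_i)-D_i(\eta_i,\tilde\eta_i)\}.$$
By (A.1) and (A.7), a summand is nonpositive if $|\eta_i-\tilde\eta_i|\ge1$. Otherwise it is at most $3r_i^2/(4w_i)\le\epsilon^2$, with both functions evaluated at $\tilde\eta_i$.

*Part (b).* Fix a base point $v$, and put
$$D=D(u,v),\qquad B(u)=\Big|\int_v^u\alpha\Big|,\qquad b=8\epsilon^2.$$
We first show that
$$B^2/(b+B)\le D/4. \tag{A.8}$$
Points $t$ with $|u-t|\ge1$ contribute at most $D/32$ to $B$. The remaining points form an interval of length $l\le1$. If $w^*$ is the maximum of $w$ on it, then $D\ge w^*l^2/(2e)$, so this interval contributes at most $\epsilon l\sqrt{w^*}/2\le\epsilon\sqrt{eD/2}$.

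If $B\le D/4$, then (A.8) is immediate. Otherwise $B\le\frac87\epsilon\sqrt{eD/2}$, so $B^2\le2\epsilon^2D$, and (A.8) again follows.

Now define the damped integral
$$H(u,s)=\int_v^u\{1+B(t)/b\}^{-2}\,r(t,s)\,dt.$$
It has mean zero in $s$. Since $|r|\le\alpha$, we have $|H|\le bB/(b+B)$ and $|H-\int_v^ur|\le B^2/(b+B)$. By (A.8),
$$|H|\le b,\qquad H^2\le bD/4,\qquad\Big|H-\int_v^ur\Big|\le D/4.$$

Let $\omega_1=1/(2b)=1/(16\epsilon^2)$ and
$$G(u,s)=s-\omega_1\int_0^sH(u,t)\,dt.$$
Then $G$ is $C^1$, and $G(u,\cdot)$ maps $(0,1)$ onto itself. Moreover, $\partial_sG\ge1/2$ and $|\partial_uG|\le\sqrt w/(32\epsilon)$. By (A.7), the left side of (A.3) is at most $w/16$, and the right side is at least $w/8$.

Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$,
$$\log\partial_sG(u,s)\ge\omega_1\Big\{-\int_v^ur-\frac38D(u,v)\Big\}. \tag{A.9}$$
Apply Lemma 1, using the nonrandom base point $v=\eta_i$ for $G_i$. By (A.2), the right sides of (A.9) at $u=\tilde\eta_i$ sum to at least $\frac58\omega_1n\mathcal E\ge n\mathcal E/(26\epsilon^2)$. This proves (5). Jensen's and Markov's inequalities give the two consequences.

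*Part (c).* Put $L_1=L_0+\epsilon^2$ and $\kappa=\epsilon^2/(n^2L_1)\le1$. Let $\lambda\le\lambda^*\le(1+\kappa)\lambda$, and mark quantities at $\lambda^*$ with a star. Part (a) gives $\lambda\|\tilde\beta\|_1\le F_\lambda(\tilde\theta)\le L_1$. Adding the two optimality conditions, we obtain
$$\frac1n\sum_i\{g_i(\tilde\eta_i)-g_i(\tilde\eta_i^*)\}(\tilde\eta_i-\tilde\eta_i^*)\le(\lambda^*-\lambda)(\|\tilde\beta\|_1-\|\tilde\beta^*\|_1)\le\kappa L_1. \tag{A.10}$$
By (A.7) and the Cauchy–Schwarz inequality, each summand is at least
$$\frac12\Big(\int_{\tilde\eta_i^*}^{\tilde\eta_i}\sqrt{w_i}\Big)^2\ge\frac2{\epsilon^2}\Big(\int_{\tilde\eta_i^*}^{\tilde\eta_i}r_i\Big)^2.$$
Together with $\tilde F_\lambda(\tilde\theta)\le\tilde F_\lambda(\tilde\theta^*)$, this gives $F_\lambda(\tilde\theta)\le F_\lambda(\tilde\theta^*)+\epsilon\sqrt{\kappa L_1}$. Because $F_\lambda\le F_{\lambda^*}\le(1+\kappa)F_\lambda$ and $\min F_\lambda\le L_0$,
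$$\mathcal E(\lambda)\le\mathcal E(\lambda^*)+\kappa L_0+\epsilon\sqrt{\kappa L_1}\le\mathcal E(\lambda^*)+2\epsilon^2/n.$$

Apply (b) at each grid point $(1+\kappa)^j$, $j\in\mathbb Z$, with failure probability $\delta/\{4(1+|j|)^2\}$. These probabilities sum to less than $\delta$. The first grid point at or above $\lambda$ has $1+|j|\le2(1+|\log\lambda|)/\kappa$. Since $\mathrm{df}\ge1$, part (c) follows. ∎

*Corollary 1.* Let $x=\|\tilde\theta-\theta\|$ and $a=\mathcal E(\lambda)/\gamma$. By (A.1) and (A.2), $x^2\le a(2+Kx)$. Hence $x^2\le4a+K^2a^2$, and Theorem 1(a) gives $a\le\epsilon^2/\gamma$. ∎

### A.4 Proof of Theorem 2

Split the error as $r=r^{\rm c}+r^{\rm t}$. Here $r^{\rm c}$ is its restriction to $[-R,R]$ and depends only on $s$, whereas $r^{\rm t}$ depends only on $\tau$. Both are continuous, because $r(\pm R)=0$.

*The center.* If $R\ge1$, then $w(u)\le e^{-|u|}$ shows that (3) holds with $\epsilon=R^{-2}$. The construction in Appendix A.3 applies to $r^{\rm c}$ and gives (A.9) with $\omega_1=R^4/16$. For fixed $\tau$, condition (A.3) also holds outside $[-R,R]$, where $\partial_sg=0$.

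*The tails.* Taylor's formula gives
$$\int_0^\infty(\tau-x)_+\,\mu''(-R-\tau)\,d\tau=\mu(-R-x),\qquad x\ge0.$$
Hence (6) is a density and $\mathbb E\,r^{\rm t}(u)=0$.

Fix a base point $v$, and let $I(u,\tau)=\int_v^ur^{\rm t}$. By (7), $|r^{\rm t}|\le m$, and $r^{\rm t}(u,\cdot)$ ranges over an interval of length at most $m$. Integrating (7) and its derivative in $\tau$ shows that $|I|\le m(\tau+4)$ and that $I$ is $m$-Lipschitz in $\tau$. We also have $|\partial_\tau g|\le\partial_ug$.

Put $\omega_2=1/(6000m)$ and
$$N(u)=\mathbb E\,e^{-\omega_2I(u,\tau)},\qquad f_u(\tau)=\frac{f(\tau)e^{-\omega_2I(u,\tau)}}{N(u)},\qquad G(u,\tau)=\int_0^\tau f_u.$$

We verify (A.3) for this $C^1$ function $G$. The derivative $\partial_uG$ is $-\omega_2$ times the covariance, under $f_u$, of $r^{\rm t}(u,\cdot)$ and the indicator of $(0,\tau]$. Thus $|\partial_uG|\le\omega_2m\,G(1-G)$. Next,
$$(\log f)'(\tau)=\frac1\tau-\tanh\frac{R+\tau}2+\frac1{\sinh(R+\tau)}.$$
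It follows that, almost everywhere, $(\log f_u)'\ge-1.1$ on $(0,\infty)$ and $(\log f_u)'\le-1/3$ on $[3,\infty)$. Integration gives $G\le30f_u$ for $\tau\le3$ and $1-G\le3f_u$ for $\tau\ge3$. Therefore $|\partial_uG|\le f_u/2$, which proves (A.3).

We next show that $\log N(u)\le\omega_2D/4$, where $D=D(u,v)$. Let $Y$ be the contribution of the left tail to $I$. It is, up to sign, the integral of $r^{\rm t}$ over an interval $[a-l,a]$ with $a\le-R$. For $t$ in this interval and $k\ge2$,
$$\mathbb E|r^{\rm t}(t)|^k\le m^{k-2}\,\mathbb E\,\tilde\mu(t)^2\le m^{k-1}\mu(t)\le2m^{k-1}\mu(a)e^{t-a}.$$
With $l_1=\min(l,1)$, Minkowski's inequality gives $\mathbb E|Y|^k\le2m^{k-1}\mu(a)k^kl_1^2$.

On $[a-l_1,a]$ we have $w\ge\mu(a)/(2e)$, so $\mu(a)l_1^2\le4eD$. Since $\mathbb EY=0$ and $k^k\le e^kk!$,
$$\mathbb E\,e^{-2\omega_2Y}\le1+\frac{8eD}m\sum_{k\ge2}(2e\omega_2m)^k\le1+64e^3\omega_2^2mD\le e^{\omega_2D/4}.$$
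The right tail is symmetric, and the Cauchy–Schwarz inequality gives the bound on $N(u)$. Consequently,
$$\log\frac{\partial_\tau G(u,\tau)}{f(\tau)}\ge\omega_2\Big\{-\int_v^ur^{\rm t}-\frac14D(u,v)\Big\}. \tag{A.11}$$

*Part (a).* For $\mathbf u,\mathbf v\in\mathbb R^n$, define
$$Z(\mathbf u,\mathbf v)=-\sum_i\int_{v_i}^{u_i}r_i-\frac58\sum_iD(u_i,v_i).$$
By (A.2), $Z(\tilde\eta,\eta)\ge\frac38n\mathcal E(\lambda)$.

Since $m\le e^{-R}$, we can choose $\omega=cM^4$ with $2\omega\le\min(\omega_1,\omega_2)$. When $R=0$, the center is absent and only $\omega_2$ is needed. Apply Lemma 1 with (A.9), conditionally on the $\tau_i$, and again with (A.11), conditionally on the $s_i$. Take expectations, and combine the two bounds by Hölder's inequality with weights $\omega/\omega_1$ and $\omega/\omega_2$. These weights sum to at most 1, so
$$\mathbb E\big[2^{-\mathrm{df}(\lambda)}e^{\omega Z(\tilde\eta,\eta)}\big]\le1.$$
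This proves (a).

*Part (b).* The left sides of (A.9) and (A.11) are logarithms of density ratios. Independence and Hölder's inequality therefore give $\mathbb E\,e^{\omega Z(\mathbf u,\mathbf v)}\le1$ for every fixed pair $(\mathbf u,\mathbf v)$.

Since $f(\tau)\le2\tau e^{-\tau}$, we have $\mathbb E\,e^{\tau/2}\le8$. With probability at least $1-\delta/2$, all the $r_i$ therefore vanish outside $[-R_1,R_1]$, where $R_1=R+2\log(16n/\delta)$.

Choose a grid on this interval, including its endpoints, with spacing at most $1/(n\omega)$ and with $N_1\le2R_1n\omega+2$ points. Classify each $\mathbf u$ in the column space of $(\mathbf 1,\mathbb X)$ according to which inequalities $u_i\ge t$ hold, for $t$ in the grid. The usual count for $nN_1$ hyperplanes in dimension $d$ shows that there are at most $(nN_1+1)^d$ classes.

For each pair of classes, choose a nonrandom representative pair that minimizes $\sum_iD(u_i,v_i)$ to within $1/\omega$. Since $|r_i|\le1$, on the event above every value of $Z$ exceeds that of its representative by at most $3/\omega$. A union bound gives, with probability at least $1-\delta$,
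$$\omega\sup Z\le2d\log(nN_1+1)+\log(2/\delta)+3\le Cd\log(nM/\delta).$$
The supremum includes $Z(\tilde\eta,\eta)$ for every $\lambda$, which proves (b).

*Part (c).* Now $R=0$ and $f(\tau)=-2\tau w'(\tau)=2\tau w(\tau)\tanh(\tau/2)$. Define $P(u,\tau)=\int_0^\tau r(u,t)f(t)\,dt$. We have
$$\int_\tau^\infty f(t)\,dt=2w(\tau)(\tau+1+e^{-\tau}),\qquad\int_\tau^\infty\frac{f(t)}t\,dt=2w(\tau).$$
For $0\le x\le\tau$, unbiasedness therefore gives
$$P(x,\tau)=-P(-x,\tau)=w(\tau)\big\{(\tau+1+e^{-\tau})\tanh(x/2)-x\big\}.$$
This is nonnegative, because it is concave in $x$, vanishes at $x=0$, and equals $\mu(-\tau)\int_0^\tau f$ at $x=\tau$. The expression in braces is at most $\tau\tanh(\tau/2)-x(1-e^{-\tau})/2$. Multiplying by $x$ and maximizing the resulting quadratic gives
$$\frac x\tau\cdot\frac{|P(\pm x,\tau)|}{f(\tau)}\le\frac{\tanh(\tau/2)}{4(1-e^{-\tau})}\le\frac14.$$

Between the knots $|\partial_\tau g|=(|u|/\tau)\,\partial_ug$, and outside them $\partial_\tau g=0$. Use the regularized fit $v$ from Steps 1 and 2 of Lemma 1. Then (A.6) holds with $\kappa=1/4$ and $\Lambda_{ii}=P(v_i,\tau_i)/f(\tau_i)$. In particular, $|J_{ii}\Lambda_{ii}|\le1/4$ and $\operatorname{tr}(J\Lambda)\le k_\rho/4$.

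Let $I_i(u,t)=\int_{\eta_i}^ur(x,t)\,dx$, and fix all knots other than $\tau_i$. The function
$$\tau_i\longmapsto\int_0^{\tau_i}I_i\big(v_i(\tau_1,\dots,\tau_n),t\big)f(t)\,dt$$
is locally Lipschitz, with derivative $f(\tau_i)\{I_i(v_i,\tau_i)+J_{ii}\Lambda_{ii}\}$. It tends to zero at both $0$ and $\infty$, because $I_i(u,\cdot)$ has mean zero and $|I_i(u,t)|\le t+4$ uniformly in $u$. Integrating and summing over $i$ gives
$$-\mathbb E\sum_iI_i(v_i,\tau_i)=\mathbb E\operatorname{tr}(J\Lambda)\le\tfrac14\,\mathbb E\,k_\rho.$$
Let $\rho\to0$. Use (A.5), with dominated convergence on the left and the reverse Fatou lemma on the right, where $k_\rho\le n$. Then (A.2) gives (c). ∎

### A.5 Proof of Theorem 3

We treat $\mathcal D(p,k)$ under the assumption that the $k$ copies of each observation with $\mathbf x\ne0$ share a spline. This is no restriction in (a), and it holds in (b). Denote the derivatives of these splines by $g_{j+}$ and $g_{j-}$.

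Put $\lambda=2k\nu/n$, where $\nu\in[1/8,1/4]$. The optimality conditions show that the exact solution is
$$\beta_0=0,\qquad\beta_j=t(\nu):=\log\frac{1-\nu}\nu>1.$$
Let $\zeta_j=|\tilde\beta_0|+|\tilde\beta_j-t(\nu)|$. This is the larger of the errors in the fitted values at $\pm\mathbf e_j$. Since $w(\pm t(\nu))\ge7/64$, (A.1) and (A.2) give
$$\mathcal E(\lambda)\ge\frac{7k}{192\,n}\sum_j\min(\zeta_j,1)^2. \tag{A.12}$$

Let $\zeta=(96M)^{-2}$, and suppose that $\zeta_j\le\zeta$. Then $\tilde\beta_j>0$, and its optimality condition reads
$$g_{j-}(\tilde\beta_0-\tilde\beta_j)-g_{j+}(\tilde\beta_0+\tilde\beta_j)=2\nu.$$
The function $\phi(z)=g_{j-}(-z)-g_{j+}(z)$ is continuous and nonincreasing, with at most $2M+1$ linear pieces. Monotonicity of $g_{j\pm}$ gives
$$\phi(t(\nu)+\zeta)\le2\nu\le\phi(t(\nu)-\zeta).$$
Thus $\phi(z)=2\nu$ for some $z$ within $\zeta$ of $t(\nu)$. The constant pieces of $\phi$ account for only finitely many $\nu$. For all other such $\nu$, the value $t(\nu)$ is within $\zeta$ of one of at most $2M+1$ fixed affine functions of $\nu$.

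For any one affine function, the set of these $\nu$ has measure at most $2\sqrt\zeta$. Indeed, a set of measure greater than $2l$ contains three points whose consecutive gaps are at least $l$. The second divided difference of $t$ at those points is at most $2\zeta/l^2$. It is also at least 2, because $t''\ge4$ on $[1/8,1/4]$. Hence $l\le\sqrt\zeta$.

It follows that $\zeta_j\le\zeta$ on a set of measure at most $6M\sqrt\zeta=1/16$, which is half of the range of $\nu$. By (A.12), the average of $\mathcal E$ is at least $c\,kp/(nM^4)$.

Taking $k=1$ proves (a). Taking $p=1$ and $k=n/2$, and noting that $\|\tilde\theta-\theta\|^2\ge\zeta_1^2/2$, proves (b). ∎

### A.6 Proof of Corollary 2

Apart from coercivity, which is preserved, the upper bounds use only convexity and nonnegativity of the penalty, except in (A.5) and (A.10).

For (A.5), strict convexity in $\Omega^{1/2}\beta$ shows that all minimizers of $\tilde F_\lambda$ share the same value of $\Omega\tilde\beta$. The additional gradient term therefore converges as $\rho\to0$, and the argument applies to the modified active set.

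In (A.10), the left side gains the nonnegative term $2\lambda_2(\tilde\beta-\tilde\beta^*)'\Omega(\tilde\beta-\tilde\beta^*)$, which can be dropped. ∎

## REFERENCES

Bach, F. (2010), "Self-Concordant Analysis for Logistic Regression," *Electronic Journal of Statistics*, 4, 384–414.

Bellec, P. C., and Zhang, C.-H. (2021), "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *The Annals of Statistics*, 49, 1864–1903.

Bonnans, J. F., and Shapiro, A. (2000), *Perturbation Analysis of Optimization Problems*, New York: Springer.

Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004), "Least Angle Regression," *The Annals of Statistics*, 32, 407–499.

Evans, L. C., and Gariepy, R. F. (1992), *Measure Theory and Fine Properties of Functions*, Boca Raton, FL: CRC Press.

Gray, R. M., and Stockham, T. G. (1993), "Dithered Quantizers," *IEEE Transactions on Information Theory*, 39, 805–812.

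Huggins, J. H., Adams, R. P., and Broderick, T. (2017), "PASS-GLM: Polynomial Approximate Sufficient Statistics for Scalable Bayesian GLM Inference," in *Advances in Neural Information Processing Systems*, Vol. 30.

Mairal, J., and Yu, B. (2012), "Complexity Analysis of the Lasso Regularization Path," in *Proceedings of the 29th International Conference on Machine Learning*.

Marlin, B. M., Khan, M. E., and Murphy, K. P. (2011), "Piecewise Bounds for Estimating Bernoulli-Logistic Latent Gaussian Models," in *Proceedings of the 28th International Conference on Machine Learning*.

Ndiaye, E., Le, T., Fercoq, O., Salmon, J., and Takeuchi, I. (2019), "Safe Grid Search With Optimal Complexity," in *Proceedings of the 36th International Conference on Machine Learning*.

Park, M. Y., and Hastie, T. (2007), "L₁-Regularization Path Algorithm for Generalized Linear Models," *Journal of the Royal Statistical Society, Ser. B*, 69, 659–677.

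Ramer, R. (1974), "On Nonlinear Transformations of Gaussian Measures," *Journal of Functional Analysis*, 15, 166–187.

Rosset, S. (2005), "Following Curved Regularized Optimization Solution Paths," in *Advances in Neural Information Processing Systems*, Vol. 17.

Rosset, S., and Zhu, J. (2007), "Piecewise Linear Regularized Solution Paths," *The Annals of Statistics*, 35, 1012–1030.

Stein, C. M. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

Tibshirani, R. J., and Taylor, J. (2012), "Degrees of Freedom in Lasso Problems," *The Annals of Statistics*, 40, 1198–1232.

van de Geer, S. A. (2008), "High-Dimensional Generalized Linear Models and the Lasso," *The Annals of Statistics*, 36, 614–645.

Yuan, M., and Zou, H. (2009), "Efficient Global Approximation of Generalized Nonlinear ℓ₁-Regularized Solution Paths and Its Applications," *Journal of the American Statistical Association*, 104, 1562–1574.

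Zou, H., Hastie, T., and Tibshirani, R. (2007), "On the 'Degrees of Freedom' of the Lasso," *The Annals of Statistics*, 35, 2173–2192.
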